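# Existence Results for Compact Convex Sets and Subspaces of $L_p$, $0<p<1$, That Are Not Absolute Retracts, With Applications to Maps Having the KKM Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we construct a compact convex set that is not an absolute retract and is not admissible in the sense of Klee. For every $0<p<1$, it can be placed in a separable $p$-Banach space. This gives a negative answer to the absolute retract problem for compact convex sets. We also show that $L_p[0,1]$, $0<p<1$, has a closed linear subspace that is not an absolute retract, and hence is not homeomorphic to any Banach space. Both constructions use theorems of Dranishnikov and Edwards–Walsh on cohomological dimension. Finally, we prove that a nonempty convex subset of a Hausdorff topological vector space has the fixed point property for compact closed maps with the KKM property if and only if it is admissible. Thus such maps can be free of fixed points even on a compact convex set.

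**Key words:** Absolute retract, Admissible set, Cell-like map, Compact convex set, Fixed point, KKM property, $p$-Banach space

## 1. Introduction

Let $X$ be a nonempty convex subset of a real Hausdorff topological vector space (in short t.v.s.) $E$, and let $T:X\multimap X$ be a multivalued map. The fixed point problem is to find $\bar x\in X$ such that

$$\bar x\in T(\bar x). \tag{1}$$

Lin [18] studied four types of primal and dual generalized vector equilibrium problems under a hypothesis imposed along the graph of a map $T$ in the class $\mathrm{KKM}(X,X)$ of Chang and Yen [7], with applications to semi-infinite programs on compact convex sets. Local convexity is not assumed there, because the proofs only require a coincidence point of $T$ and a map with open fibers. If the constraint (1) is added, as in quasi-equilibrium problems, then $T$ itself must have a fixed point. We ask whether local convexity can still be dispensed with.

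Two classical problems are closely related to (1). Given a compact set $B\subseteq X$ and a neighborhood $V$ of $0$, find a continuous $h:B\to X$ such that

$$\dim\operatorname{span}h(B)<\infty\quad\text{and}\quad x-h(x)\in V\ \text{ for all }x\in B. \tag{2}$$

Given a closed subset $A$ of a metric space $M$ and a continuous $f:A\to X$, find a continuous $\tilde f:M\to X$ such that

$$\tilde f|_A=f. \tag{3}$$

The set $X$ is *admissible* (Klee [16]) if (2) is always solvable. A metrizable $X$ is an *absolute retract* (in short AR) if (3) is always solvable. The following results are known.

(i) If $E$ is locally convex, then (2) is solvable by the Schauder projection, (3) by Dugundji's theorem [12], and (1) for every compact closed $T\in\mathrm{KKM}(X,X)$ by [7].

(ii) Park [21] extended the last result to admissible sets. Admissibility and its variants remain standard hypotheses in fixed point theory; see for example [25].

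(iii) Cauty [5] constructed a $\sigma$-compact metric linear space that is not an AR. By Dobrowolski [8], it is not admissible.

(iv) Roberts [23] constructed compact convex sets without extreme points. Such sets can nevertheless be ARs [20]. Every infinite-dimensional compact convex AR in a metric linear space is homeomorphic to the Hilbert cube [9].

Cauty's theorem left two main cases undecided. The first is whether every *compact* convex subset of a metric linear space is an AR; see [3]. The second is whether every quasi-Banach space is an AR; see [1] for the nonlinear theory of these spaces. To our knowledge, both have remained open.

In this paper, we settle both cases and determine the exact range of the theorem in (ii). We prove the following.

(A) There is a compact convex set that is neither admissible nor an AR. For every $0<p<1$, it can be placed in a separable $p$-Banach space (Theorem 4.3).

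(B) For every $0<p<1$, some closed linear subspace of $L_p[0,1]$ is neither admissible nor an AR (Theorem 5.2).

(C) Problem (1) is solvable for all compact closed $T\in\mathrm{KKM}(X,X)$ if and only if $X$ is admissible (Theorem 6.1).

By (i), the restriction $p<1$ is necessary. Result (A) shows that Keller's theorem on compact convex sets does not extend to $p$-Banach spaces. Result (B) shows the same for Kadec's theorem that all separable infinite-dimensional Banach spaces are homeomorphic.

The idea of applying Dranishnikov's compactum [10] to finitely supported measures is due to Cauty [5]. The use of nearly affine functions of entropy type goes back to Roberts, Ribe and Kalton [15, 22, 23]. Partitions by balls of random radius are a standard device; see [4]. We add two ingredients. Theorem 3.3 is an obstruction to approximation that depends only on the packing numbers of finite sets. Proposition 4.2 gives a compact convex set of pairs of measures whose topology detects these packing numbers.

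## 2. Preliminaries

For a multivalued map $T:X\multimap Y$, we write $T^-(y)=\{x:y\in T(x)\}$. The map $T$ is *closed* if its graph is closed, and *compact* if $T(X)$ has compact closure in $Y$. We abbreviate upper and lower semicontinuous to u.s.c. and l.s.c.

Let $X$ be convex. A map $S:X\multimap X$ is a *generalized KKM map with respect to* $T:X\multimap X$ if $T(\operatorname{co}N)\subseteq S(N)$ for every nonempty finite $N\subseteq X$. We write $T\in\mathrm{KKM}(X,X)$ if, for every such $S$, the sets $\overline{S(x)}$ have the finite intersection property.

A *$p$-norm* is an absolutely homogeneous function $\|\cdot\|$, positive away from $0$, with $\|x+y\|^p\le\|x\|^p+\|y\|^p$. A *$p$-Banach space* is a complete $p$-normed space.

A *compactum* is a nonempty compact metric space, and $Q=[0,1]^{\mathbb N}$ is the Hilbert cube. For compacta, $\dim$ denotes covering dimension and $\dim_{\mathbb Z}$ denotes integral cohomological dimension. A compactum $A\subseteq Q$ is *cell-like* if every neighborhood $O$ of $A$ contains a neighborhood of $A$ that is contractible in $O$. This does not depend on the embedding. A continuous surjection of compacta is *cell-like* if all its fibers are.

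We use three classical facts; see [19].

(a) A compactum of dimension greater than $4$ has a closed subset with a continuous map into $S^4$ that does not extend over the compactum.

(b) Every continuous map from a compactum of dimension at most $3$ into $S^4$ is null-homotopic.

(c) A null-homotopic map from a closed subset of a compactum into $S^4$, or into $\mathbb R^5\setminus\{0\}$, extends over the compactum.

THEOREM 2.1. [10]. *There is a compactum $Y_0$ with $\dim Y_0=\infty$ and $\dim_{\mathbb Z}Y_0\le3$.*

THEOREM 2.2. (Edwards–Walsh [24]). *If $B$ is a compactum with $\dim_{\mathbb Z}B\le n$, then there is a cell-like map onto $B$ from a compactum of dimension at most $n$.*

THEOREM 2.3. (See [11]). *For compacta, the following hold.*

(i) *$\dim_{\mathbb Z}A\le\dim_{\mathbb Z}B\le\dim B$ whenever $A\subseteq B$.*

(ii) *$\dim_{\mathbb Z}(A\times B)\le\dim_{\mathbb Z}A+\dim_{\mathbb Z}B$.*

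(iii) *If $B$ is a countable union of compacta $B_i$ with $\dim_{\mathbb Z}B_i\le n$, then $\dim_{\mathbb Z}B\le n$.*

The next three lemmas are essentially known. We prove them in the forms that we need.

LEMMA 2.4. (Cf. [2]). *Let $Z$ be a finite-dimensional compactum and let $\Phi:Z\multimap Q$ be u.s.c. with cell-like values. Then every open set $\mathcal U\subseteq Z\times Q$ containing the graph of $\Phi$ contains the graph of a continuous map $Z\to Q$.*

*Proof.* Let $\Phi^\varepsilon(z)$ be the open $\varepsilon$-neighborhood of $\bigcup\{\Phi(z'):d(z,z')<\varepsilon\}$. We first show that for each $\varepsilon>0$ there is $\eta\in(0,\varepsilon)$ such that all the inclusions $\Phi^\eta(z)\to\Phi^\varepsilon(z)$ are null-homotopic.

Given $z_0$, choose a neighborhood $O$ of $\Phi(z_0)$ that is contractible in the $\varepsilon$-neighborhood of $\Phi(z_0)$. Choose $\eta_0<\varepsilon$ with $\Phi^{2\eta_0}(z_0)\subseteq O$. If $d(z,z_0)<\eta_0$, then $\Phi^{\eta_0}(z)\subseteq O$, and $O$ is contractible in $\Phi^\varepsilon(z)$. Compactness of $Z$ gives $\eta$.

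Let $n=\dim Z$. Since the graph of $\Phi$ is compact, there is $\varepsilon_n>0$ with $\{z\}\times\Phi^{2\varepsilon_n}(z)\subseteq\mathcal U$ for all $z$. Choose successively $\varepsilon_{n-1},\dots,\varepsilon_0>0$ so that $2\varepsilon_j\le\varepsilon_{j+1}$ and all the inclusions $\Phi^{2\varepsilon_j}(z)\to\Phi^{\varepsilon_{j+1}}(z)$ are null-homotopic.

Take a finite open cover of $Z$ with mesh less than $\varepsilon_0$ and nerve of dimension at most $n$. For each simplex $\sigma$ of the nerve, choose a point $z_\sigma$ in the corresponding intersection. We define a map $\xi$ from the nerve to $Q$, skeleton by skeleton, so that

$$\xi(\sigma)\subseteq\Phi^{\varepsilon_{\dim\sigma}}(z_\sigma).$$

This is possible on vertices. If $\dim\sigma=j+1$, then $d(z_\tau,z_\sigma)<\varepsilon_0$ for each face $\tau$ of $\sigma$. Hence $\xi(\partial\sigma)\subseteq\Phi^{2\varepsilon_j}(z_\sigma)$, and $\xi$ extends over $\sigma$ as required.

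The composition of $\xi$ with a canonical map of $Z$ into the nerve sends each $z$ into $\Phi^{2\varepsilon_n}(z)$. □

LEMMA 2.5. (Cf. [8]). *Let $X$ be a convex subset of a $p$-normed space.*

(i) *If $X$ is an AR, then $X$ is admissible.*

(ii) *Suppose that $X$ is admissible and $X_0$ is dense in $X$. For every nonempty compact $B\subseteq X$ and $\varepsilon>0$, there is a continuous map $h$ from $B$ into the convex hull of a finite subset of $X_0$ with $\|h(x)-x\|<\varepsilon$ on $B$.*

*Proof.* (i) Let $B\subseteq X$ be compact and let $j:B\to Q$ be an embedding. Extend $j^{-1}$ to $r:Q\to X$. If $\pi_n$ is the projection of $Q$ onto $[0,1]^n\times\{0\}$, then $r\pi_nj$ tends uniformly to the inclusion of $B$.

Fix $n$, and triangulate this cube so that $r$ oscillates by at most $\eta$ on each simplex. The piecewise affine interpolant $r'$ has values in $X$ and satisfies $\|r'-r\|^p\le(n+1)\eta^p$ on the cube. Thus $r'\pi_nj$ solves (2) if we take first $n$ large and then $\eta$ small.

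(ii) Let $h_0$ solve (2) for a small $V$. The span of $h_0(B)$ has the Euclidean topology. Hence $h_0$ is uniformly approximated by finite sums $\sum_iu_i(\cdot)x_i$, where $(u_i)$ is a partition of unity and $x_i\in h_0(B)$. Fix such a sum, and replace its finitely many points $x_i$ by sufficiently close points of $X_0$. □

LEMMA 2.6. (Cf. [14, 17]). *Let $L$ be a nonempty convex subset of a real vector space, and suppose that some linear functional equals $1$ on $L$. Let $L$ carry a compact metrizable topology for which*

$$[0,1]\times L\times L\to L,\qquad(t,c,c')\mapsto tc+(1-t)c'$$

*is continuous. Then, for every $0<p<1$, this topology is induced by a $p$-norm on $E=\operatorname{span}L$.*

*Proof.* We first construct a vector topology. Give $\Gamma_n=\{tc:0\le t\le n,\ c\in L\}$ the quotient topology from $[0,n]\times L$. Only $\{0\}\times L$ is collapsed, so $\Gamma_n$ is compact and metrizable. Addition $\Gamma_n\times\Gamma_m\to\Gamma_{n+m}$ is continuous away from $(0,0)$ by the hypothesis. It is continuous at $(0,0)$ because the sets $\{tc:0\le t<\varepsilon,\ c\in L\}$ form a neighborhood base at $0$.

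Give $D_n=\Gamma_n-\Gamma_n$ the quotient topology from $\Gamma_n\times\Gamma_n$. The relation $u-v=u'-v'$ is equivalent to $u+v'=u'+v$, so it is closed. Therefore $D_n$ is compact Hausdorff, and hence metrizable. The sets $D_n=nD_1$ are convex and symmetric, and they cover $E$.

Continuous surjections between compact Hausdorff spaces are quotient maps. It follows that the inclusions $D_n\to D_{n+1}$, addition $D_n\times D_n\to D_{2n}$, and multiplication $[-n,n]\times D_n\to D_{n^2}$ are continuous.

Give $E$ the direct limit topology. Direct limits of increasing sequences of compact Hausdorff spaces commute with finite products [13], so this is a vector topology. Points are closed, so it is Hausdorff. By compactness, it induces the given topologies on $D_n$ and $L$.

Next we show that for each $n$ and each neighborhood $U$ of $0$, there is a neighborhood $V$ of $0$ such that $U$ contains the absolutely $p$-convex hull of $V\cap D_n$. Choose a balanced neighborhood $U'$ with $U'+U'\subseteq U$. Choose $m$ with $m^{1-1/p}D_n\subseteq U'$, and a balanced neighborhood $V$ whose $m$-fold sum lies in $U'$. Consider a finite sum $\sum t_iv_i$ with $v_i\in V\cap D_n$, $\sum|t_i|^p\le1$ and $|t_1|\ge|t_2|\ge\cdots$. The sum of its first $m$ terms lies in $U'$. So does the sum of the others, because $\sum_{i>m}|t_i|\le m^{1-1/p}$.

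Since $D_1$ is metrizable, there are balanced neighborhoods $U_j$ of $0$ with

$$U_{j+1}+U_{j+1}\subseteq U_j,\qquad D_1\cap\bigcap_jU_j=\{0\}.$$

Choose neighborhoods $V_{j,n}$ of $0$ such that the absolutely $p$-convex hull $W_{j,n}$ of $V_{j,n}\cap D_n$ lies in $U_{j+n}$. Then

$$W_j=\bigcup_m(W_{j,1}+\dots+W_{j,m})$$

is absolutely $p$-convex, lies in $U_j$, and absorbs $D_1$. Its gauge $q_j$ is a $p$-seminorm that is bounded on $D_1$. Moreover, $q_j\le1/n$ on $D_1\cap n^{-1}V_{j,n}$, and only $0$ is annihilated by all the $q_j$.

Choose $\varepsilon_j>0$ such that $\|v\|^p=\sum_j\varepsilon_jq_j(v)^p$ converges uniformly on $D_1$. This defines a $p$-norm on $E$, and $\|v\|\to0$ as $v\to0$ in $D_1$. Since $L-L\subseteq D_1$, the inclusion $L\to(E,\|\cdot\|)$ is continuous. It is an embedding because $L$ is compact. □

## 3. Existence theorem of an obstruction to approximation

By Theorems 2.1 and 2.3(i) and facts (a) and (c), there are a compactum $(Y,d)$ and a continuous map $g:Y\to S^4$ such that

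$$\dim_{\mathbb Z}Y\le3\quad\text{and}\quad g\text{ is not null-homotopic}. \tag{4}$$

We fix $Y$ and $g$ for the rest of the paper.

Let $P(Y)$ be the set of Borel probability measures on $Y$ with the weak\* topology. It is compact and is metrized by the Kantorovich distance. Let $P_N(Y)$ be the compact set of measures supported on at most $N$ points, and let $\delta_y$ be the Dirac measure at $y$. Define the continuous map

$$G:P(Y)\to\mathbb R^5,\qquad G(\mu)=\int g\,d\mu .$$

We call $A\subseteq P(Y)$ *inessential* if $G$ has no zero on $A$ and $G\circ u:Z\to\mathbb R^5\setminus\{0\}$ is null-homotopic for every **finite-dimensional** compactum $Z$ and every continuous $u:Z\to A$. Subsets of inessential sets are inessential.

LEMMA 3.1. *Let $A\subseteq B\subseteq P(Y)$ be compacta and let $\pi:B'\to B$ be cell-like. Suppose that $G\circ\pi$ restricts to a null-homotopic map $\pi^{-1}(A)\to\mathbb R^5\setminus\{0\}$. Then $A$ has an inessential neighborhood in $B$.*

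*Proof.* Embed $B'$ in $Q$. By fact (c), the restriction extends to a continuous $\gamma:Q\to\mathbb R^5\setminus\{0\}$. Put

$$O=\{\mu\in B:\langle\gamma(q),G(\mu)\rangle>0\text{ for all }q\in\pi^{-1}(\mu)\}.$$

This set contains $A$. It is open in $B$ because $\pi$ is a closed map, and $G$ has no zero on it.

Let $u:Z\to O$ be continuous, where $Z$ is a finite-dimensional compactum. The map $z\mapsto\pi^{-1}(u(z))$ is u.s.c. with cell-like values. Its graph lies in the open set

$$\{(z,q):\langle\gamma(q),G(u(z))\rangle>0\}.$$

By Lemma 2.4, this set contains the graph of a continuous $v:Z\to Q$. The linear homotopy from $G\circ u$ to $\gamma\circ v$ avoids $0$. Finally, $\gamma\circ v$ is null-homotopic because $Q$ is contractible. □

PROPOSITION 3.2. *The set $P_1(Y)$ is inessential. Moreover, for every $N$, each inessential compactum $A\subseteq P_N(Y)$ has an inessential neighborhood in $P_N(Y)$.*

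*Proof.* The set $P_1(Y)$ is homeomorphic to $Y$. By Theorem 2.2, it is a cell-like image of a compactum of dimension at most $3$. The first assertion follows from fact (b) and Lemma 3.1, with $A=B=P_1(Y)$.

Fix a countable base of $Y$. Let $B_1,\dots,B_j$, $j\le N$, be pairwise disjoint closures of basic sets, and let $m\ge j$. The map $(y_i,t_i)_i\mapsto\sum t_i\delta_{y_i}$ embeds

$$B_1\times\dots\times B_j\times\Big\{t\in\mathbb R^j:t_i\ge1/m,\ \sum t_i=1\Big\}$$

in $P_N(Y)$. These countably many images cover $P_N(Y)$. Theorem 2.3 gives $\dim_{\mathbb Z}P_N(Y)\le4N$.

By Theorem 2.2, there is a cell-like map $\pi:B'\to P_N(Y)$ with $\dim B'<\infty$. Since $\pi^{-1}(A)$ is finite-dimensional and $A$ is inessential, $G\circ\pi$ is null-homotopic on $\pi^{-1}(A)$. The conclusion follows from Lemma 3.1. □

Given positive integers $N_k$ and positive numbers $r_k$, we call $S\subseteq Y$ *$k$-thin* if it does not contain $N_k+1$ points at mutual distances greater than $2r_k$. We call $S$ *thin* if it is $k$-thin for all $k\ge1$.

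THEOREM 3.3. *Let $1=N_1\le N_2\le\cdots$ be integers tending to infinity, and let $\theta_k>0$. There are numbers $r_k>0$ with $r_{k+1}\le\theta_kr_k$ for which the following holds. Let $Z$ be a finite-dimensional compactum, $F\subseteq Y$ a finite set, and $H:Z\multimap F$ a map such that*

(i) *$H(z)$ is nonempty and thin for all $z\in Z$;*

(ii) *$H^-(a)$ is open for all $a\in F$.*

*Then for every continuous $f:Y\to Z$ there exists $\bar y\in Y$ such that*

$$d\big(\bar y,H(f(\bar y))\big)>r_1 .$$

*Proof.* Put

$$A_k=\{\mu\in P_{N_k}(Y):\operatorname{supp}\mu\text{ is }j\text{-thin for all }j<k\}.$$

This set depends only on $r_1,\dots,r_{k-1}$ and contains $P_1(Y)$. It is compact, because failure of $j$-thinness of the support is an open condition on $\mu$. We choose the $r_k$ successively so that every $A_k$ is inessential.

The set $A_1=P_1(Y)$ is inessential by Proposition 3.2. Suppose that $A_k$ is inessential. By the same proposition, it has an inessential neighborhood $O$ in $P_{N_{k+1}}(Y)$. Choose $r_k$ so small that $O$ contains every member of $P_{N_{k+1}}(Y)$ at distance at most $2r_k$ from $A_k$. For $k>1$ we also require $r_k\le\theta_{k-1}r_{k-1}$. For $k=1$ we also require

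$$\langle g(y),g(y')\rangle>0\quad\text{whenever }d(y,y')\le3r_1. \tag{5}$$

Let $\mu\in A_{k+1}$. Choose a maximal subset $S$ of $\operatorname{supp}\mu$ whose points have mutual distances greater than $2r_k$. Then $|S|\le N_k$. Moving each atom of $\mu$ to a nearest point of $S$ gives a measure in $A_k$ at distance at most $2r_k$ from $\mu$. Hence $A_{k+1}\subseteq O$, and $A_{k+1}$ is inessential. This completes the choice of the $r_k$.

Now let $Z,F,H,f$ be as stated. Choose a partition of unity $(u_a)_{a\in F}$ on $Z$ subordinate to the cover $(H^-(a))_{a\in F}$, and put

$$u(z)=\sum_{a\in F}u_a(z)\delta_a .$$

Then $\operatorname{supp}u(z)\subseteq H(z)$. Thus $u(Z)\subseteq A_n$ as soon as $N_n\ge|F|$, and $G\circ u$ is null-homotopic in $\mathbb R^5\setminus\{0\}$.

Suppose that $d(y,H(f(y)))\le r_1$ for all $y$. Since $N_1=1$, every point of $H(f(y))$ is within $3r_1$ of $y$. By (5), $\langle g(y),G(u(f(y)))\rangle>0$ for all $y$. Therefore $g$ is homotopic to $G\circ u\circ f$, and hence to a constant, in $\mathbb R^5\setminus\{0\}$. Radial projection onto $S^4$ gives a contradiction with (4). □

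Both constructions below use the following partitions.

LEMMA 3.4. *Given numbers $r_k>0$, there are finite Borel partitions $\mathcal P_k(s)$ of $Y$, for $k\ge1$ and $s\in[0,1]$, such that*

(i) *the cells of $\mathcal P_k(s)$ have diameter at most $r_k$, and $\mathcal P_{k+1}(s)$ refines $\mathcal P_k(s)$;*

(ii) *for each $k$, the cells (some possibly empty) are labelled by a finite set independent of $s$, and the label of the cell $C_k(s,y)$ containing $y$ is a Borel function of $(s,y)$;*

(iii) *for each finite positive Borel measure $\mu$ and all but countably many $s$, the boundaries of all cells are $\mu$-null.*

*Proof.* For each $k$, cover $Y$ by finitely many open balls of radius $r_k/4$, with centers $y_{k,i}$. Let $i_k(s,y)$ be the least $i$ with $d(y,y_{k,i})<(1+s)r_k/4$. Let $\mathcal P_k(s)$ be the partition according to the label $(i_1(s,y),\dots,i_k(s,y))$. Then (i) and (ii) hold.

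The boundaries of the cells lie in the union of the spheres $\{y:d(y,y_{j,i})=(1+s)r_j/4\}$. For fixed $j$ and $i$, these spheres are disjoint for different $s$, so only countably many have positive measure. This proves (iii). □

## 4. Existence theorem of a compact convex set that is not an absolute retract

In this section, let $r_k$ be given by Theorem 3.3 for

$$N_k=2^{k^2}-1,\qquad\theta_k=1/2,$$

and take the partitions of Lemma 3.4. We write $\bar B(y,r)$ for closed balls in $Y$ and $\|\cdot\|_{\rm var}$ for the total variation norm. Define

$$\beta_k(\mu,y)=\int_0^1\mu\big(C_k(s,y)\big)^{1/k^2}\,ds,\qquad\mu\in P(Y),\ y\in Y.$$

LEMMA 4.1. *The functions $\beta_k:P(Y)\times Y\to[0,1]$ have the following properties.*

(i) *$\beta_k$ is continuous.*

(ii) *$\beta_k(\delta_y,y)=1$ and $\beta_k(\mu,y)\le\mu(\bar B(y,r_k))^{1/k^2}$.*

(iii) *If $\mu,\mu'\in P(Y)$, $0<t\le1$ and $\mu\ge t\mu'$, then*

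$$t\int|\beta_k(\mu,y)-\beta_k(\mu',y)|\,d\mu'(y)\le\frac2{k^2}.$$

*Proof.* (i) Let $(\mu_n,y_n)\to(\mu,y)$. Apply Lemma 3.4(iii) to $\mu+\delta_y$. For almost every $s$, the cell $C_k(s,y)$ contains $y$ in its interior and has $\mu$-null boundary. For such $s$ we have $\mu_n(C_k(s,y_n))\to\mu(C_k(s,y))$. Dominated convergence gives (i).

(ii) This follows from $y\in C_k(s,y)\subseteq\bar B(y,r_k)$.

(iii) Fix $s$ and a cell $C\in\mathcal P_k(s)$ with $a=\mu'(C)>0$. Put $b=\mu(C)\ge ta$. Since $a,b\le1$,

$$|b^{1/k^2}-a^{1/k^2}|\le k^{-2}|\log(b/a)|\le k^{-2}\max\{b/a,\,1/t\}.$$

Hence $ta\,|b^{1/k^2}-a^{1/k^2}|\le k^{-2}(a+b)$. Sum over the cells and integrate in $s$. □

For $n\ge0$, put

$$w_n(\mu,y)=\prod_{k>n}\beta_k(\mu,y).$$

For a pair of measures $c=(\mu,\lambda)$ with $\mu\in P(Y)$ and $0\le\lambda\le\mu$, define the measure

$$\nu_n(c)=w_n(\mu,\cdot)\,\lambda .$$

Thus $\nu_n(c)$ discounts the part of $\lambda$ lying where $\mu$ is spread over many cells at the scales $r_k$, $k>n$. Let

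$$L=\{c=(\mu,\lambda):\mu\in P(Y),\ 0\le\lambda\le\mu,\ \|\nu_n(c)-\lambda\|_{\rm var}\to0\}.$$

Give $L$ the weakest topology for which $c\mapsto\mu$ and all the maps $c\mapsto\nu_n(c)$ are weak\* continuous. We do not require $c\mapsto\lambda$ to be continuous.

PROPOSITION 4.2. *The set $L$ is convex, compact and metrizable, and $(t,c,c')\mapsto tc+(1-t)c'$ is continuous on $[0,1]\times L\times L$. The formula $e(y)=(\delta_y,\delta_y)$ defines a continuous map $e:Y\to L$.*

*Proof.* Let $c=(\mu,\lambda)$ and $c'=(\mu',\lambda')$ belong to $L$. Put $c_t=(\mu_t,\lambda_t)=tc+(1-t)c'$. We claim that

$$\|\nu_m(c_t)-t\nu_m(c)-(1-t)\nu_m(c')\|_{\rm var}\le\frac4m\qquad(m\ge1). \tag{6}$$

This is trivial for $t=0,1$. Otherwise, since $\lambda\le\mu$ and $\lambda'\le\mu'$, the left side is at most

$$t\int|w_m(\mu_t,\cdot)-w_m(\mu,\cdot)|\,d\mu+(1-t)\int|w_m(\mu_t,\cdot)-w_m(\mu',\cdot)|\,d\mu'.$$

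For numbers in $[0,1]$ we have $|\prod a_k-\prod b_k|\le\sum|a_k-b_k|$. By Lemma 4.1(iii), each of the two terms is therefore at most $2\sum_{k>m}k^{-2}\le2/m$. This proves (6). Letting $m\to\infty$ in (6) gives $c_t\in L$, so $L$ is convex.

We next prove compactness. By Lemma 4.1(i), $\mu\mapsto\beta_k(\mu,\cdot)$ is continuous into $C(Y)$ with the supremum norm. Hence, for positive measures $\rho$ of mass at most $1$,

$$(\mu,\rho)\mapsto\beta_k(\mu,\cdot)\rho\quad\text{is jointly weak* continuous}. \tag{7}$$

Let $\Lambda$ be the set of sequences $(\mu,\rho_0,\rho_1,\dots)$ such that $\mu\in P(Y)$ and

$$0\le\rho_n\le\mu,\qquad\rho_n=\beta_{n+1}(\mu,\cdot)\rho_{n+1}\qquad(n\ge0).$$

By (7), $\Lambda$ is closed in a countable product of weak\* compact metrizable sets.

The map $J(c)=(\mu,\nu_0(c),\nu_1(c),\dots)$ sends $L$ into $\Lambda$. It is injective because $\lambda=\lim\nu_n(c)$. To see that it is onto, take a sequence in $\Lambda$. The measures $\rho_n$ increase and are bounded by $\mu$, so they converge in variation to some $\lambda\le\mu$. Letting $m\to\infty$ in

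$$\rho_n=\prod_{n<k\le m}\beta_k(\mu,\cdot)\,\rho_m$$

gives $\rho_n=w_n(\mu,\cdot)\lambda$. Thus $(\mu,\lambda)\in L$, and $J(\mu,\lambda)$ is the given sequence. By the definition of the topology, $J$ is a homeomorphism. Hence $L$ is compact and metrizable.

The measure $\mu_t$ depends continuously on $(t,c,c')$. Fix $n$. For $m>n$, the measure

$$\prod_{n<k\le m}\beta_k(\mu_t,\cdot)\,\big(t\nu_m(c)+(1-t)\nu_m(c')\big)$$

depends weak\* continuously on $(t,c,c')$ by (7). By (6), it differs from $\nu_n(c_t)$ by at most $4/m$ in variation. Therefore the integral of each continuous function against $\nu_n(c_t)$ is a uniform limit of continuous functions of $(t,c,c')$. This proves that $c_t$ depends continuously on $(t,c,c')$.

Finally, Lemma 4.1(ii) gives $\nu_n(e(y))=\delta_y$ for all $n$. So $e(y)\in L$, and $e$ is continuous. □

THEOREM 4.3. *Let $K$ be the closure of $\operatorname{co}e(Y)$ in $L$. For every $0<p<1$, the set $K$ is affinely homeomorphic to a compact convex subset of a separable $p$-Banach space. This subset is not admissible and is not an AR.*

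*Proof.* The linear functional $(\mu,\lambda)\mapsto\mu(Y)$ equals $1$ on $L$. By Proposition 4.2 and Lemma 2.6, the topology of $L$ is induced by a $p$-norm on $\operatorname{span}L$. The completion is a separable $p$-Banach space in which $K$ is compact and convex. By Lemma 2.5(i), it suffices to show that $K$ is not admissible.

Suppose to the contrary that $K$ is admissible. The function

$$\Theta(y,c)=\int\big(1-d(y,a)/r_1\big)_+\,d\nu_0(c)(a)$$

is uniformly continuous on $Y\times K$, and $\Theta(y,e(y))=1$. Apply Lemma 2.5(ii) with $B=e(Y)$ and $X_0=\operatorname{co}e(Y)$. We obtain a finite set $F\subseteq Y$ and a continuous $f:Y\to\operatorname{co}e(F)$ such that

$$\Theta(y,f(y))>1/2\quad\text{for all }y\in Y. \tag{8}$$

The set $Z=f(Y)$ is a finite-dimensional compactum. Each $c\in Z$ has the form $(\mu,\mu)$ with $\mu$ supported on $F$. Define $H:Z\multimap F$ by

$$H(c)=\{a\in F:\nu_0(c)(\{a\})>\tfrac12\mu(\{a\})\}.$$

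The measures $\mu$ and $\nu_0(c)$ are supported on $F$ and depend continuously on $c$. Hence each $H^-(a)$ is open.

If no point of $H(f(y))$ were within $r_1$ of $y$, we would have $\Theta(y,f(y))\le1/2$. So, by (8), $H$ has nonempty values and

$$d\big(y,H(f(y))\big)\le r_1\quad\text{for all }y\in Y. \tag{9}$$

Let $a\in H(c)$. Then $w_0(\mu,a)>1/2$, so $\beta_k(\mu,a)>1/2$ for every $k$. By Lemma 4.1(ii),

$$\mu(\bar B(a,r_k))>2^{-k^2}=\frac1{N_k+1}.$$

There cannot be $N_k+1$ disjoint balls with this property. Thus $H(c)$ is thin, and (9) contradicts Theorem 3.3. □

COROLLARY 4.4. *The infinite-dimensional compact convex set $K$ is not homeomorphic to a convex subset of any locally convex space. In particular, it is not homeomorphic to the Hilbert cube.*

*Proof.* Metrizable convex subsets of locally convex spaces, including finite-dimensional convex sets, are ARs [12]. The conclusion follows from Theorem 4.3. □

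## 5. Existence theorem of a subspace of $L_p$ that is not an absolute retract

Fix $0<p<1$. Put $M_k=2^{(k+1)/p}$ and $m_1=1/2$. Define successively $\alpha_k>0$, $n_k$ and $m_{k+1}$ by

$$\alpha_k^{1-p}\,2^{k+3}=\frac{m_k}4,\qquad n_k=\lceil2^{k+3}\alpha_k^{-p}\rceil,\qquad m_{k+1}=\frac{m_k}{4n_k}.$$

In this section, let $r_k$ be given by Theorem 3.3 for

$$N_1=1,\qquad N_k=\lceil2M_{k+1}/m_k\rceil\ \ (k\ge2),\qquad\theta_k=\frac{m_k}{16M_{k+2}}.$$

Then $r_{k+1}\le r_k/2$, and

$$\sum_{i>k}r_iM_{i+1}\le\frac1{16}\sum_{i\ge k}m_ir_i\le\frac{m_kr_k}8. \tag{10}$$

Take the partitions of Lemma 3.4. For a finitely supported signed measure $\sigma$ on $Y$, put

$$\|\sigma\|^p=\int_0^1\sum_{k\ge1}2^{-k}\sum_{C\in\mathcal P_k(s)}|\sigma(C)|^p\,ds. \tag{11}$$

We have $\|\delta_y\|=1$. Since $r_k\to0$, formula (11) defines a $p$-norm. By Lemma 3.4(ii), it embeds these measures linearly and isometrically in the $\ell_p$-sum of countably many copies of $L_p[0,1]$, with one copy for each $k$ and each label. That sum is isometric to $L_p[0,1]$. Let $E_p$ be the closure of the image in $L_p[0,1]$.

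The map $y\mapsto\delta_y$ is continuous into $E_p$. Indeed, by Lemma 3.4(iii), for almost every $s$ the point $y$ is interior to each of its cells, and dominated convergence applies.

Let $\mathcal T_k$ be the set of functions $\varphi:Y\to[0,1]$ with

$$\operatorname{Lip}\varphi\le4/r_k,\qquad\operatorname{diam}\{\varphi>0\}\le r_k .$$

We write $\sigma(\varphi)=\int\varphi\,d\sigma$. We call $\varphi$ *$k$-heavy for $\sigma$* if $\varphi\in\mathcal T_k$ and $|\sigma(\varphi)|>m_k$.

LEMMA 5.1. *Let $\sigma$ be finitely supported with $\|\sigma\|^p\le2$.*

(i) *$|\sigma(\varphi)|\le2M_2$ for all $\varphi\in\mathcal T_1$.*

(ii) *If $k\ge2$, a family of $k$-heavy functions with pairwise disjoint sets $\{\varphi>0\}$ has at most $N_k$ members.*

(iii) *If $\varphi$ is $k$-heavy, then there is a $(k+1)$-heavy function $\varphi'\le\varphi$.*

*Proof.* Choose $s$ for which the integrand in (11) is at most $2$. In each cell $C\in\mathcal P_k(s)$ that meets $\operatorname{supp}\sigma$, choose a point $a_C\in C\cap\operatorname{supp}\sigma$. Put $\sigma_k=\sum_C\sigma(C)\delta_{a_C}$. Then

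$$\sum_a|\sigma_k(\{a\})|^p\le2^{k+1},\qquad\|\sigma_k\|_{\rm var}\le M_k, \tag{12}$$

and $\sigma_k=\sigma$ for large $k$. Since the partitions are nested,

$$|\sigma_{i+1}(\varphi)-\sigma_i(\varphi)|\le r_iM_{i+1}\operatorname{Lip}\varphi.$$

Summing over $i>k$ and using (10), we get

$$|\sigma(\varphi)-\sigma_{k+1}(\varphi)|\le m_k/2\quad\text{whenever }\operatorname{Lip}\varphi\le4/r_k. \tag{13}$$

Assertion (i) follows from (12) and (13). Each $k$-heavy $\varphi$ satisfies $|\sigma_{k+1}(\varphi)|>m_k/2$ by (13). Since $\|\sigma_{k+1}\|_{\rm var}\le M_{k+1}$, assertion (ii) follows.

For (iii), let $a_1,\dots,a_l$ be the atoms of $\sigma_{k+2}$ whose masses exceed $\alpha_k$ in absolute value. By (12), $l\le n_k$, and the remaining atoms have total variation at most $\alpha_k^{1-p}2^{k+3}=m_k/4$. Put

$$\chi_i=\big(1-2d(\cdot,a_i)/r_{k+1}\big)_+,\qquad\psi_0=0,\qquad\psi_i=\min\{\varphi,\max_{j\le i}\chi_j\}.$$

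Each $\psi_i$ has Lipschitz constant at most $2/r_{k+1}$. The function $\varphi_i=\psi_i-\psi_{i-1}$ satisfies $0\le\varphi_i\le\varphi$ and vanishes wherever $\chi_i$ does. Hence $\varphi_i\in\mathcal T_{k+1}$.

The function $\varphi-\psi_l$ has values in $[0,1]$ and vanishes at $a_1,\dots,a_l$. Using (13) with $k+1$ in place of $k$, we obtain

$$|\sigma_{k+2}(\psi_l)|\ge|\sigma(\varphi)|-\frac{m_{k+1}}2-\frac{m_k}4>\frac{m_k}2 .$$

Since $\psi_l=\sum_i\varphi_i$, some $i$ satisfies $|\sigma_{k+2}(\varphi_i)|>m_k/(2n_k)=2m_{k+1}$. By (13) again, $|\sigma(\varphi_i)|>m_{k+1}$. □

THEOREM 5.2. *For every $0<p<1$, the closed linear subspace $E_p$ of $L_p[0,1]$ is not admissible and is not an AR.*

*Proof.* By Lemma 2.5(i), it suffices to show that $E_p$ is not admissible. Suppose to the contrary that it is. By Lemma 2.5(ii), there are a finite set $F\subseteq Y$ and a continuous $f:Y\to\operatorname{span}\{\delta_a:a\in F\}$ such that

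$$\|f(y)-\delta_y\|<\frac1{4M_2}\quad\text{for all }y\in Y.$$

In particular, $\|f(y)\|^p\le2$. Lemma 5.1(i) and homogeneity give

$$|f(y)(\varphi)-\varphi(y)|<1/2\quad\text{for all }\varphi\in\mathcal T_1. \tag{14}$$

The set $Z=f(Y)$ is a finite-dimensional compactum. Choose $n$ with $N_n\ge|F|$. For $\sigma\in Z$, let $H(\sigma)$ be the set of all $a\in F$ such that, for each $k\le n$, some function that is $k$-heavy for $\sigma$ is positive at $a$. Each $H^-(a)$ is open, being a finite intersection of unions of open sets.

Let $\sigma=f(y)$. By (14), the function $\varphi_1=(1-2d(\cdot,y)/r_1)_+$ is $1$-heavy. By Lemma 5.1(iii), there are $\varphi_1\ge\varphi_2\ge\dots\ge\varphi_n$ such that $\varphi_k$ is $k$-heavy. Since $\sigma(\varphi_n)\ne0$, the function $\varphi_n$ is positive at some $a\in F$. This point belongs to $H(\sigma)$, so $H(\sigma)\neq\emptyset$.

By (14), every $1$-heavy function for $\sigma$ is positive at $y$. Therefore

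$$H(f(y))\subseteq\bar B(y,r_1). \tag{15}$$

In particular, $H(\sigma)$ is $1$-thin.

Let $2\le k\le n$. Two members of $\mathcal T_k$ that are positive at points more than $2r_k$ apart cannot be positive at a common point. Hence $H(\sigma)$ is $k$-thin by Lemma 5.1(ii). For $k>n$, it is $k$-thin because $|F|\le N_k$.

Thus $H$ satisfies the hypotheses of Theorem 3.3, and (15) contradicts its conclusion. □

COROLLARY 5.3. *For every $0<p<1$, there is a separable infinite-dimensional $p$-Banach space that is not homeomorphic to any Banach space.*

*Proof.* Banach spaces, including all finite-dimensional spaces, are ARs [12]. By Theorem 5.2, $E_p$ is not. □

## 6. Applications to maps having the KKM property

We now return to problem (1). The implication (i)⇒(ii) below is due to Park [21], and we include a short proof.

THEOREM 6.1. *Let $X$ be a nonempty convex subset of a Hausdorff t.v.s. The following are equivalent.*

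(i) *$X$ is admissible.*

(ii) *Every compact closed $T\in\mathrm{KKM}(X,X)$ with nonempty values has a fixed point.*

*Proof.* (i)⇒(ii). Suppose that $T$ has no fixed point, and let $B=\overline{T(X)}\subseteq X$. Since $B$ is compact and $T$ is closed, there is a neighborhood $V$ of $0$ such that

$$y-x\notin V+V\quad\text{whenever }y\in T(x). \tag{16}$$

Let $h:B\to X$ solve (2). Choose a convex, relatively open neighborhood $W\subseteq V$ of $0$ in $\operatorname{span}h(B)$. Put

$$S(x)=\{y\in B:h(y)-x\notin W\}\quad\text{for }x\in h(B),$$

and $S(x)=X$ otherwise. The values of $S$ are closed. Finitely many of them have empty intersection, because $h(B)$ is compact. Hence $S$ is not a generalized KKM map with respect to $T$.

So there are a finite $N\subseteq X$, $x\in\operatorname{co}N$ and $y\in T(x)\setminus S(N)$. Then $N\subseteq h(B)$, and $h(y)-x'\in W$ for all $x'\in N$. By convexity, $h(y)-x\in W$. Thus $y-x\in V+V$, contradicting (16).

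(ii)⇒(i). Suppose that (2) has no solution for some compact $B\subseteq X$ and some open neighborhood $V$ of $0$. Define

$$T(x)=\{y\in B:y-x\notin V\}.$$

This map is compact and closed, and it has no fixed point. Its values are nonempty, since no constant map solves (2).

We show that $T\in\mathrm{KKM}(X,X)$. Let $S$ be a generalized KKM map with respect to $T$, and suppose that $\bigcap_{i=1}^n\overline{S(x_i)}=\emptyset$. Choose a partition of unity $(u_i)$ on $B$ subordinate to the sets $B\setminus\overline{S(x_i)}$, and put $h=\sum_iu_i(\cdot)x_i$. Since $h$ does not solve (2), there is $y\in B$ with $y-h(y)\notin V$. Then

$$y\in T(h(y))\subseteq\bigcup\{S(x_i):u_i(y)>0\},$$

which contradicts the choice of the $u_i$. Hence $T\in\mathrm{KKM}(X,X)$, and (ii) fails. □

COROLLARY 6.2. *Let $0<p<1$, and let $X$ be either the compact convex set $K$ of Theorem 4.3 or the subspace $E_p$ of $L_p[0,1]$. Then there is a compact u.s.c. map $T\in\mathrm{KKM}(X,X)$ with nonempty compact values and no fixed point.*

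*Proof.* Apply Theorem 6.1 together with Theorem 4.3 or Theorem 5.2. A compact closed map is u.s.c. and has compact values. □

COROLLARY 6.3. *There is an l.s.c. map $\Phi:Q\multimap K$ with nonempty compact convex values that has no continuous selection.*

*Proof.* Let $j:K\to Q$ be a topological embedding. Put $\Phi(j(c))=\{c\}$ for $c\in K$, and $\Phi(q)=K$ for $q\notin j(K)$. This map is l.s.c. because $j(K)$ is closed. A continuous selection would make $j(K)$ a retract of $Q$, and hence an AR. This contradicts Theorem 4.3. □

REMARK. By Corollary 6.2, an equilibrium problem or semi-infinite program with the constraint $x\in T(x)$ can have no feasible point, even when $X$ is compact and convex and $T\in\mathrm{KKM}(X,X)$ is closed. Theorem 6.1 shows that admissibility of $X$ is exactly the condition under which this constraint can always be met. The maps in Corollary 6.2 are multivalued, so there is no conflict with Cauty's work on the Schauder problem for single-valued maps [6], which we have not used.
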